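\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\biboptions{authoryear}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Cubic Mixing Time of Gibbs Sampling for Nonparanormal Graphical Models with Unidentified Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In rank-likelihood inference for nonparanormal graphical models, the prior is often put on an unnormalized precision matrix, so that the Gibbs sampler carries latent scales which the ranks do not identify. We determine the cost of this device for a correctly specified model of fixed dimension and sample size $n$. If the latent variables are drawn one at a time from their full conditionals, then from a warm start the scales need order $n^3$ sweeps to move. This holds for every scan order and every proper prior with polynomial mass near the truth. Identifiable quantities are affected. Under a G-Wishart prior, a chain started from the posterior localized near unit variances misstates the odds of an absent edge by an explicit factor for $n^{3-\delta}$ sweeps, for any $\delta>0$. Under the Cholesky horseshoe prior with three independent variables, the sampled inverse correlation matrix can stay nearly singular to its posterior for any $o(n^3)$ sweeps. The order is sharp: for a smooth positive prior density, a scan in rank order and exact draws of the precision matrix, the law of the chain from a warm start is described in total variation by a Langevin diffusion of the log-scales, run at speed $6\sqrt3\,\pi/n^3$.
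\end{abstract}

\end{frontmatter}

\section{Introduction}

A nonparanormal graphical model \citep{liu2009} describes continuous variables that become jointly Gaussian after unknown increasing transformations. Its graph is read from the zeros of the latent inverse correlation matrix $\bm\Psi$. The distribution of the ranks depends on $\bm\Psi$ alone, so a posterior can be formed without modeling the transformations \citep{hoff2007}. \citet{hnw2014} proved local asymptotic normality of this rank-likelihood. \citet{mg2018} proved posterior consistency for almost every $\bm\Psi$ in fixed dimension, and proposed a horseshoe prior on a Cholesky factor together with a Gibbs sampling scheme.

Priors on correlation matrices are awkward to handle. \citet{hoff2007}, \citet{dl2011} and \citet{mg2018} therefore put the prior on an unnormalized precision matrix $\bm\Omega$, and convert each draw to correlation form. The justification is that the rank-likelihood is scale invariant, so the posterior of $\bm\Psi$ is unchanged. This leaves open how long a Gibbs sampler takes to reach that posterior.

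Slow mixing under order constraints has been observed for ordinal regression \citep{cowles1996} and for Gaussian copulas \citep{ks2013}, and \citet{hb2026} recommend a rescaling move for rank regression. \citet{az2025} bound mixing times of data augmentation in probit regression. The closest quantitative work concerns the adjacent walk, in which each of $n$ ordered points in an interval is redrawn uniformly between its neighbors. It relaxes in order $n^2$ sweeps and mixes in order $n^2\log n$ sweeps \citep{rw2005,cll2020}. One might expect the same exponent for the copula sampler.

We show that with unidentified scales the exponent is three. Throughout, the dimension is fixed, the model is correct, and the start is warm, meaning that it has a bounded density with respect to the posterior. Theorem~\ref{thm:freeze} shows that the scales do not move in $o(n^3)$ sweeps, whatever the scan order and the parameter updates, provided the prior has polynomial mass near the truth. Common priors make the scales and $\bm\Psi$ dependent, so during this time the chain can sample the posterior for a different prior on $\bm\Psi$. Theorem~\ref{thm:gw} computes the resulting error in edge odds under a G-Wishart prior. Theorem~\ref{thm:hs} gives an example, with the prior of \citet{mg2018}, in which the law of $\bm\Psi$ itself is almost entirely wrong. Theorem~\ref{thm:diff} shows that the order $n^3$ is exact and identifies the limiting dynamics, for a smooth positive prior density, a scan in rank order and exact draws of $\bm\Omega$. We know of no earlier determination of the mixing rate of this joint sampler.

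Several tools are borrowed. Lemma~\ref{lem:transfer} is a form of the testing and prior mass argument \citep{gv2017}. The lower bound uses the forward and backward martingales of \citet{lz1988}. The first part of Lemma~\ref{lem:sweep} is the argument of \citet{aav2016}, and the local averaging in Lemma~\ref{lem:score} follows the Boltzmann--Gibbs principle for particle systems \citep{kl1999}. The main new step is to represent the score of a scale parameter, approximately, as a weighted sum of single-site Gibbs residuals.

Section~2 describes the model and priors, and Section~3 the sampler. Section~4 proves the lower bound, Section~5 gives its consequences for graph estimation, and Section~6 proves the diffusion limit.

\section{Model and Prior}

\subsection{Latent Variables and Scales}

Fix $p\ge2$ and a positive definite correlation matrix $\bm C_0=\bm\Psi_0^{-1}$. Let $\PP_{\bm C}$ be the law of an $n\times p$ matrix with independent $\N_p(\bm0,\bm C)$ rows. We observe the array $\bm R$ of columnwise ranks of a matrix with law $\PP_0=\PP_{\bm C_0}$.

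Let $\Pi$ be a proper prior for a parameter $\vartheta$, which consists of a positive definite matrix $\bm\Omega$ and possibly a graph or hyperparameters. Write
\[
\bm\Omega^{-1}=\bm{ACA},\qquad \bm A=\mathrm{diag}(e^{s_1},\dots,e^{s_p}),\qquad \bm\Psi=\bm C^{-1},
\]
where $\bm C$ is a correlation matrix. We call $s=(s_1,\dots,s_p)$ the log-scales. Given $\vartheta$, the latent matrix $\bm Y$ has independent $\N_p(\bm0,\bm\Omega^{-1})$ rows, and $\bm Z=\bm{YA}^{-1}$ has rows $\bm Z_i$.

Let $D$ be the convex cone of matrices with ranks $\bm R$. The posterior $\Pi_n$ is the law of $(\vartheta,\bm Y)$ given $\bm Y\in D$, and $\Pi_n(V)$ denotes a posterior expectation. Under $\Pi_n$, the law of $\bm Z$ given $\vartheta$ is $\nu_{\bm C}=\PP_{\bm C}(\cdot\mid D)$. The law of $\vartheta$ given $\bm C$ is the same as under the prior.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $K$ for a constant that does not depend on $n$ and may change from line to line. Put $B_n=\{|\bm C-\bm C_0|\le n^{-1/2}\}$. We use two conditions, of which the second implies the first.
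\begin{enumerate}
\item[(A)] $\Pi(B_n)\ge n^{-K}$ for some $K$ and all large $n$.
\item[(B)] For $\bm C$ near $\bm C_0$ and $s\in\mathbb R^p$, the pair $(\bm C,s)$ has a positive smooth prior density $\gamma(\bm C,s)$, and $\int\gamma(\bm C,s)\,ds$ is finite and continuous in $\bm C$.
\end{enumerate}

The Wishart prior of \citet{hoff2007} satisfies (B). The horseshoe prior of \citet{mg2018} specifies the regressions $Y_d=\sum_{k>d}\beta_{kd}Y_k+\N(0,\sigma_d^2)$, with
\begin{equation}\label{eq:hs}
\theta_{kd}:=\frac{\beta_{kd}\sigma_k}{\sigma_d}=\frac{c}{p\sqrt k}\,\sigma_k\lambda_d\eta_{kd},\qquad \sigma_d^2\sim\mathrm{IG}(0.01,0.01).
\end{equation}
Here $c>0$ is fixed, $\lambda_d$ is half-Cauchy, $\eta_{kd}$ is the product of a half-Cauchy and a standard normal variable, and the underlying variables are all independent.

The variables $Y_d/\sigma_d$ satisfy the same regressions with coefficients $\theta_{kd}$ and unit error variances. Hence $\bm\theta\mapsto\bm C$ is a diffeomorphism taking $\bm0$ to $\bm I$, and $s_k-\log\sigma_k$ is a smooth function of $\bm\theta$ that vanishes at $\bm0$. The vector $(\log|\theta_{kd}|-\log\sigma_k)$ is independent of the $\sigma_k$, and its normal factors give it a positive, bounded and smooth density. Thus (B) holds whenever no $\theta_{kd}$ vanishes at $\bm C_0$, which covers almost every $\bm C_0$.

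\subsection{Bounds for Posterior Probabilities}

For $V=V(\vartheta,\bm Y)\ge0$, let $\Lambda(V)=\E(V1\{\bm Y\in D\})/\PP_0(D)$, where $\E$ refers to the prior and the latent model. Then $\Pi_n(V)=\Lambda(V)/\Lambda(1)$.

\begin{lemma}\label{lem:transfer}
There is $c_*>0$ with the following property. For every $\epsilon>0$ there is $K$, not depending on $V$, such that for large $n$ each of the bounds
\[
\Lambda(V)\le K\int e^{-c_*n|\bm C-\bm C_0|^2}\,\E(V^2\mid\vartheta)^{1/2}\,d\Pi,\qquad
\Lambda(V)\ge K^{-1}\int_{B_n}V\,d\Pi
\]
has $\PP_0$-probability at least $1-\epsilon$. In the second bound, $V$ is a function of $\vartheta$.
\end{lemma}

\begin{proof}
Let $\tilde{\bm C}$ be the sine-transformed matrix of Kendall's tau statistics. Hoeffding's inequality gives $\PP_{\bm C}(|\tilde{\bm C}-\bm C|>x)\le Ke^{-4c_*nx^2}$ for some $c_*>0$ and all $\bm C$. Choose $L$ such that the rank event $F=\{|\tilde{\bm C}-\bm C_0|\le L/\sqrt n\}$ has $\PP_0(F)\ge1-\epsilon/2$. Then $\PP_{\bm C}(F)\le Ke^{-2c_*n|\bm C-\bm C_0|^2}$. Since $\E_0\{\Lambda(V)1_F\}=\E(V1_F)$, the first bound follows from the Cauchy--Schwarz and Markov inequalities.

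For $\bm C\in B_n$, the chi-square divergence of $\PP_0$ from $\PP_{\bm C}$ is bounded, and passing to ranks cannot increase it. So $\E_0\{\PP_0(D)/\PP_{\bm C}(D)\}\le K$. By Jensen's inequality, $\E_0\{\int_{B_n}V\,d\Pi/\Lambda(V)\}\le K$, and Markov's inequality gives the second bound.
\end{proof}

A sequence is \emph{negligible} if it is $O(n^{-M})$ for every $M$. An event is negligible if its probability given $\vartheta$ is negligible uniformly in $\vartheta$. Under (A), the lemma shows that, with $\PP_0$-probability tending to one, a negligible event has negligible posterior probability, and so does $\{|\bm C-\bm C_0|>n^{-1/3}\}$.

\section{Posterior Computation}

\subsection{The Gibbs Sampler}

One iteration, or sweep, consists of the following steps.
\begin{enumerate}
\item Visit each of the $np$ entries of $\bm Y$ once, in an order that may depend on $\bm R$. Draw $Y_{ij}$ from $\N(-\sum_{k\ne j}\omega_{jk}Y_{ik}/\omega_{jj},\,1/\omega_{jj})$, truncated to lie between the entries of adjacent rank in column $j$.
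\item Update $\vartheta$ by any Markov kernel that preserves $\Pi_n$ and leaves $\bm Y$ unchanged.
\item Record $\bm\Psi=\bm{A\Omega A}$.
\end{enumerate}

For continuous data this includes the algorithms of \citet{hoff2007} and \citet{dl2011}, as well as the Gibbs sampler for the prior \eqref{eq:hs}. The algorithm printed in \citet{mg2018} has $\bm\Psi$ in place of $\bm\Omega$ in Step 1, although its Step 2 treats $\bm Y$ as having precision $\bm\Omega$. That substitution does not give the full conditionals of $\Pi_n$, and our theorems do not cover it.

A start is \emph{$M$-warm} if its density with respect to $\Pi_n$ is at most $M$. For an entry $k$ of $\bm Y$, let $P_k$ be the posterior conditional expectation given $\vartheta$ and all other entries, and let $Q_kf=f-P_kf$.

\subsection{A Slowly Moving Estimate of Scale}

We write $X\prec x$, or $X=O_\prec(x)$, if $|X|\le n^{o(1)}x$ outside a negligible event, uniformly in the indices involved.

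Fix a column $j$, index its entries by rank, and let $z_1<\dots<z_n$ be their values in $\bm Z$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. With $N=n+1$, put
\begin{gather*}
U_r=\Phi(z_r),\qquad \Delta_r=U_{r+1}-U_{r-1},\qquad \rho_r=\min(r,N-r),\\
a_r=\Phi^{-1}(r/N),\qquad \varphi_r=\varphi(a_r),\qquad c_r=a_r\varphi_r,
\end{gather*}
where $U_0=0$, $U_N=1$ and $c_0=c_N=0$. Let $I=\{r:\rho_r\ge n^{1/5}\}$ and $\ell=\lfloor n^{1/12}\rfloor$.

Given $\vartheta$, the spacings of the $U_r$ are independent exponential variables divided by their sum. The Bernstein and Rosenthal inequalities therefore give, for each fixed $q\ge2$,
\begin{equation}\label{eq:spacings}
z_r\prec1,\quad \Delta_r\prec n^{-1},\quad U_{r+k}-U_r-\frac kN\prec\frac{\sqrt k}n,\quad \sum_r\Delta_r^q\le Kn^{1-q},
\end{equation}
the last outside a negligible event. Also $a_r\prec1$ and $\rho_r/(Kn)\le\varphi_r\prec\rho_r/n$. It follows that for $r\in I$, and for $z$ between $a_r$ and any point of $[z_{r-\ell},z_{r+\ell}]$,
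\begin{equation}\label{eq:bulk}
z-a_r\prec\rho_r^{-1/2},\qquad \varphi(z)/\varphi_r-1\prec\rho_r^{-1/2}.
\end{equation}

Let $\Gamma=\sum_rc_r^2$, so that
\begin{equation}\label{eq:alpha}
\Gamma/n\to\int z^2\varphi(z)^3\,dz=1/\alpha,\qquad \alpha=6\sqrt3\,\pi.
\end{equation}
Put $\kappa_r=c_r\varphi_r/\Gamma$, and let $Y_{(r)j}$ be the $r$th smallest entry of column $j$. Define $g=(g_1,\dots,g_p)$ by
\[
g_j(\bm Y)=\log\sum_r\kappa_rY_{(r)j}=s_j+\log\sum_r\kappa_rz_r .
\]
The sum is positive, because $\kappa_r=-\kappa_{N-r}>0$ for $r>N/2$. Since $\sum_r\kappa_ra_r=1$ and $\kappa_r\prec\rho_r^2/n^3$, we have
\begin{equation}\label{eq:g}
g_j-s_j\prec n^{-1/2},\qquad \kappa_r\prec n^{-13/5}\quad(r\notin I).
\end{equation}

\section{Lower Bound}

Let $w:\mathbb R^p\to[0,1]$ be Lipschitz with $\Pi_n(w)>0$, where $w$ stands for $w(s)$. The distribution $\Pi_n^w=w\,\Pi_n/\Pi_n(w)$ is the posterior for the prior proportional to $w\,\Pi$. Let $\Pi^w_{n,t}$ be the law of the chain after $t$ sweeps from $\Pi_n^w$.

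\begin{theorem}\label{thm:freeze}
Assume (A), and fix $w$ and $q\ge2$. There is $K$ such that, with $\PP_0$-probability tending to one, every sampler of Section 3.1 satisfies
\[
|\Pi^w_{n,t}(E)-\Pi^w_n(E)|\le\frac{K\,\Pi_n(E)^{1-1/q}}{\Pi_n(w)}\Big\{\Big(\frac t{n^3}\Big)^{1/2}+n^{-1/3}\Big\}
\]
for all $t$ and all events $E$.
\end{theorem}

\begin{proof}
Let $H=w(g)$, and run the chain from $\Pi_n$. The states before and after an update both have law $\Pi_n$, so both satisfy \eqref{eq:spacings}--\eqref{eq:g} except with negligible probability. The update of rank $r$ then changes $H$ by at most $K|\kappa_r|$ times the change in $z_r$. This is at most $K\Delta_r/n$ for $r\in I$ and at most $n^{-2}$ otherwise. Thus $\sum_k\|Q_kH\|_q^q\le Kn^{1-2q}$ in $L^q(\Pi_n)$, and H\"older's inequality gives
\[
\sum_k\|Q_kH\|_q^2\le Kn^{-3}.
\]

If the update of entry $k$ takes the state $X$ to $X'$, then
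\[
H(X')-H(X)=Q_kH(X')-Q_kH(X).
\]
The first term has mean zero given the past up to $X$. By stationarity and the reversibility of a single update, the second has mean zero given the future from $X'$. Step 2 does not change $H$. So the change in $H$ over $t$ sweeps is a forward martingale minus a backward martingale. By the Burkholder and Minkowski inequalities, each has $L^q$ norm at most $K(t/n^3)^{1/2}$.

With \eqref{eq:g}, the log-scales $s^{(t)}$ of the state $X^{(t)}$ after $t$ sweeps satisfy
\[
\|w(s^{(t)})-w(s^{(0)})\|_q\le K\{(t/n^3)^{1/2}+n^{-1/3}\}.
\]
Finally, $\Pi_n(w)\{\Pi^w_{n,t}(E)-\Pi_n^w(E)\}$ is the stationary expectation of $\{w(s^{(0)})-w(s^{(t)})\}1_E(X^{(t)})$. H\"older's inequality completes the proof.
\end{proof}

The exponent has a simple explanation. Each of the $n$ updates in a column moves one entry by about $1/n$, and hence moves $g_j$ by about $n^{-2}$. The ranks carry no information on $s$ beyond what they carry on $\bm C$, so the distance to be covered does not shrink with $n$.

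\section{Consequences for Graph Estimation}

\subsection{G-Wishart Prior}

Let the graph $G$ have a prior with full support. Given $G$, let $\bm\Omega$ have density proportional to $(\det\bm\Omega)^{(b-2)/2}e^{-\mathrm{tr}\,\bm\Omega/2}$, with $b>2$, on the positive definite matrices that vanish at the non-edges of $G$. Let $\mu_v$ be the mean of the square root of a $\chi^2_v$ variable.

\begin{theorem}\label{thm:gw}
Let $G$ contain the graph of $\bm\Psi_0$ and have degrees $d_1,\dots,d_p$. Let $G'$ be obtained by adding an edge $\{j,k\}$ to $G$. Let $w\not\equiv0$ be as in Section 4 and supported in $[-\eta,\eta]^p$. There is a constant $k_w\in[e^{-2\eta},e^{2\eta}]$ such that, for every $\delta>0$ and uniformly in $t\le n^{3-\delta}$,
\[
\frac{\Pi^w_{n,t}(G')}{\Pi^w_{n,t}(G)}=\Big\{k_w\frac{\sqrt{\psi_{0,jj}\psi_{0,kk}}}{\mu_{b+d_j}\,\mu_{b+d_k}}+o_{\PP_0}(1)\Big\}\frac{\Pi_n(G')}{\Pi_n(G)}.
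\]
\end{theorem}

\begin{proof}
Given $G$, change variables from $\bm\Omega$ to its diagonal and the ratios $\omega_{il}/\sqrt{\omega_{ii}\omega_{ll}}$ on the edges. These ratios are in one-to-one correspondence with $\bm C$. The Jacobian is $\prod_i\omega_{ii}^{d_i/2}$, and the density factorizes. So given $(G,\bm C)$, the variables $\omega_{ii}=\psi_{ii}e^{-2s_i}$ are independent $\chi^2_{b+d_i}$. The conditional densities of $s$ therefore satisfy
\begin{equation}\label{eq:ratio}
\frac{\gamma_{G'}(s\mid\bm C)}{\gamma_G(s\mid\bm C)}=\frac{\sqrt{\psi_{jj}\psi_{kk}}}{\mu_{b+d_j}\,\mu_{b+d_k}}\,e^{-s_j-s_k}.
\end{equation}

Both models contain $\bm\Psi_0$, so each gives $B_n$ prior mass at least $n^{-K}$. Hence (A) holds, and by Lemma~\ref{lem:transfer} both graphs have posterior probability at least $n^{-K}$, with a larger $K$, with $\PP_0$-probability tending to one. Since $\Pi_n(|\bm C-\bm C_0|>n^{-1/3})$ is negligible,
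\[
\Pi_n(w1_G)=\Pi_n(G)\Big\{\int w(s)\gamma_G(s\mid\bm C_0)\,ds+o_{\PP_0}(1)\Big\},
\]
and likewise for $G'$. By \eqref{eq:ratio} this proves the claim at $t=0$, with $k_w$ an average of $e^{-s_j-s_k}$ over the support of $w$.

By Theorem~\ref{thm:freeze}, the relative change in either probability up to time $n^{3-\delta}$ is $O_{\PP_0}\{n^{K/q}(n^{-\delta/2}+n^{-1/3})\}$, where the exponent $K$ does not depend on $q$. Take $q$ large.
\end{proof}

\citet{dl2011} use $b=3$, for which $\mu_3^2=8/\pi$. If $\bm\Psi_0=\bm I$, $G$ is empty and $\eta$ is small, the odds of each one-edge graph against $G$ are multiplied by about $\pi/8\approx0.39$. This error does not decrease with $n$.

\subsection{Horseshoe Prior}

Under \eqref{eq:hs}, the ratio $\theta_{21}/\theta_{31}$ is a function of $\bm\Psi$, but its prior scale is set by $\sigma_2/\sigma_3$. When both coefficients are truly zero, the data cannot override this dependence.

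\begin{theorem}\label{thm:hs}
Let $p=3$ and $\bm\Psi_0=\bm I$, and use the prior \eqref{eq:hs}. For every $\epsilon>0$ there are $M$ and $w$ with the following property. For any $t_n=o(n^3)$ and all large $n$, with $\PP_0$-probability at least $1-\epsilon$, the start $\Pi_n^w$ is $M$-warm, and for every $t\le t_n$ the laws of $\bm\Psi$ under $\Pi^w_{n,t}$ and $\Pi_n$ are at total variation distance at least $1-\epsilon$.
\end{theorem}

\begin{proof}
Write $(\theta_{21},\theta_{31})=\lambda_1v$, where $v$ is a function of $(\sigma_2,\sigma_3,\eta_{21},\eta_{31})$. Let $F$ be the distribution function of $|\lambda_2\eta_{32}|$. It is concave, because $\lambda_2\eta_{32}$ is a normal scale mixture. Hence $\min(1,a)F(x)\le F(ax)\le\max(1,a)F(x)$, and $x_n:=n^{-1/2}F(n^{-1/2})\ge1/(Kn)$.

The density of $\lambda_1$ is bounded, and positive at zero. Near $\bm\theta=\bm0$ the norms $|\bm C-\bm I|$ and $|\bm\theta|$ are comparable, and elsewhere $|\bm C-\bm I|$ is bounded below. Let $E$ be an event determined by $(\sigma_2,\sigma_3,\eta_{21},\eta_{31})$. Integrating over $\lambda_1$ and $\lambda_2\eta_{32}$, with Fatou's lemma for the second bound, gives
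\begin{align}
\int_Ee^{-c_*n|\bm C-\bm I|^2}d\Pi&\le Kx_n\,\E\{1_E(1+\sigma_3^{-1})/|v|\}+o(x_n),\label{eq:up}\\
\liminf_n\Pi(E\cap B_n)/x_n&\ge K^{-1}\E\{1_E\min(1,\sigma_3^{-1})/|v|\}.\label{eq:low}
\end{align}
The density of $\eta_{kd}$ lies between constant multiples of $\log(1+x^{-2})$ \citep[Theorem 1]{cps2010}. The expectations are finite, since $1/|v|\le|v_1v_2|^{-1/2}$ and the $\sigma_k$ have all negative moments. Thus (A) holds, and by Lemma~\ref{lem:transfer}, $\Lambda(1)/x_n$ is bounded away from zero and infinity in probability. The remaining bounds hold together with $\PP_0$-probability at least $1-\epsilon/2$, with $K$ depending on $\epsilon$.

Let $E_J=\{|\theta_{21}|>J|\theta_{31}|\}=\{|v_1|>J|v_2|\}$, an event concerning $\bm\Psi$. By \eqref{eq:up}, Lemma~\ref{lem:transfer} and dominated convergence, we can fix $J\ge1$ such that $\Pi_n(E_J)\le\epsilon/3$.

For $L\ge3$, choose $w$ equal to one where $\max(|s_2-\log L|,|s_3|)\le1$ and zero where this maximum exceeds $2$. Put $T_a=\{\max(|\log(\sigma_2/L)|,|\log\sigma_3|)\le a\}$. For small $\bm\theta$ we have $1_{T_{1/2}}\le w\le1_{T_3}$, and other values of $\bm\theta$ contribute $o(x_n)$. The density of $\log\sigma_k$ is proportional to $\exp(-0.02x-0.01e^{-2x})$, so $\Pi(T_3)\le K\Pi(T_{1/2})$ uniformly in $L$.

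On $T_3\setminus E_J$ we have $|\eta_{21}|\le KJ|\eta_{31}|/L$ and $1/|v|\le K/|\eta_{31}|$. Since $\Pi(|\eta_{21}|\le x)\le Kx\log(2+1/x)$, the bound \eqref{eq:up} yields
\[
\Lambda(w1_{E_J^c})\le Kx_n\Pi(T_3)\,J\,\frac{\log L}L+o(x_n).
\]
On $T_{1/2}\cap\{|\eta_{31}|\le1,\ 1/L\le|\eta_{21}|\le1\}$ we have $|v|\le KL|\eta_{21}|$. So \eqref{eq:low} yields
\[
\Lambda(w)\ge K^{-1}x_n\Pi(T_{1/2})\int_{1/L}^1\frac{\log(1/x)}{Lx}\,dx=K^{-1}x_n\Pi(T_{1/2})\frac{\log^2L}{2L}.
\]
For a large fixed $L$, it follows that $\Pi_n^w(E_J^c)\le\epsilon/3$ and that $\Pi_n(w)\ge1/M$ for a constant $M$. Theorem~\ref{thm:freeze} then gives $\Pi^w_{n,t}(E_J)\ge1-2\epsilon/3$ for all $t\le t_n$.
\end{proof}

\section{Diffusion Limit}

We now show that the lower bound cannot be improved. Under (B), let $\gamma_0(s)$ be the probability density proportional to $\gamma(\bm C_0,s)$, and let
\[
\cL h=\sum_{j=1}^p\big(\partial_j^2h+\partial_j\log\gamma_0\;\partial_jh\big).
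\]
This operator is essentially self-adjoint on $C_c^\infty(\mathbb R^p)$ in $L^2(\gamma_0)$ \citep[Section 3.2]{bgl2014}. Its semigroup $e^{\tau\cL}$ has a transition density, and its only invariant functions are constants.

\begin{theorem}\label{thm:diff}
Assume (B). Let the state be $(\bm\Omega,\bm Y)$. Suppose that Step 1 takes the columns in turn, each in order of increasing rank, and that Step 2 draws $\bm\Omega$ from its conditional law given $\bm Y$. Let $f_t$ be the density of the chain with respect to $\Pi_n$ after $t$ sweeps, and let $w_t(s)=\Pi_n(f_t\mid s)$. Then for all $M\ge1$ and $\tau>0$,
\[
\sup_{f_0\le M}\ \Pi_n\big|f_{\lfloor\tau n^3\rfloor}-(e^{\alpha\tau\cL}w_0)(s)\big|\to0\quad\text{in $\PP_0$-probability},\qquad\alpha=6\sqrt3\,\pi.
\]
In particular, let $M\ge3$ and $0<\epsilon<1/2$. There is $K$ such that, with $\PP_0$-probability tending to one, the number of sweeps needed to bring every $M$-warm start within total variation distance $\epsilon$ of $\Pi_n$ lies between $n^3/K$ and $Kn^3$.
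\end{theorem}

The proof uses three lemmas in which $\bm\Omega$ is fixed. Their exceptional events are negligible under $\PP_{\bm C}$, uniformly for $\bm C$ near $\bm C_0$. By Lemma~\ref{lem:transfer} and Markov's inequality, the following holds with $\PP_0$-probability tending to one. There is a set $\cC\subset\{|\bm C-\bm C_0|\le n^{-1/3}\}$, whose complement has negligible posterior probability, on which these events are uniformly negligible under $\nu_{\bm C}$.

Since $D$ is a cone, $\sum_i\bm Z_i'\bm\Psi\bm Z_i$ is $\chi^2_{np}$ under $\nu_{\bm C}$. The variables below thus have polynomially bounded moments, and their $\prec$ bounds hold also in $L^2(\nu_{\bm C})$.

In the lemmas, $\bm C\in\cC$, norms and inner products are those of $L^2(\nu_{\bm C})$, and $|f|\le M$. We write $\cD(f)=\sum_k\|Q_kf\|^2$, and $\epsilon_n$ for a negligible sequence.

\subsection{Relaxation for Fixed Parameters}

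\begin{lemma}\label{lem:poincare}
$\Var_{\nu_{\bm C}}f\le Kn^2(\log n)^3\cD(f)+\epsilon_n$.
\end{lemma}

\begin{proof}
Write $\nu$ for the density of $\nu_{\bm C}$. For a matrix $\bm x$, let $\bm x^*$ be obtained by arranging each column according to $\bm R$. Let $\bm X$ have the symmetrized density $\tilde\nu(\bm x)=\nu(\bm x^*)/(n!)^p$. Sorting preserves $|\bm x|$ and does not increase maximum-norm distances. Hence
\begin{equation}\label{eq:compare}
K^{-1}\le\tilde\nu(\bm x')/\tilde\nu(\bm x)\le K\quad\text{if }|\bm x|^2=O(n)\text{ and }|\bm x'-\bm x|_\infty\le2/n.
\end{equation}
Call $\bm x$ regular if $|\bm x|^2\le2np$ and no interval of length $4/n$ contains more than $\log n$ entries of one column. Irregularity is negligible. Indeed, under $\PP_{\bm C}$ the probability that some entry has $k$ others of its column within $4/n$ is at most $npK^k/k!$.

Let $\bm W=\bm X+\bm\Xi/n$, where the $\Xi_{ij}$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, and let $F=f(\bm W^*)$. The partial derivatives of $\E(F\mid\bm X)$ are $n\E\{F\,\pi\tan(\pi\Xi_{ij}/2)\mid\bm X\}$. The multipliers of $F$ are centered and independent, with variance $\pi^2$. Bessel's inequality gives
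\[
|\nabla\E(F\mid\bm X)|^2\le\pi^2n^2\Var(F\mid\bm X).
\]
A Gaussian law with covariance at most $p\bm I$, restricted to a convex set, satisfies $\Var\,u\le p\,\E|\nabla u|^2$ \citep{bl1976}. Apply this under $\nu_{\bm C}$ to the symmetric function $\E(F\mid\bm X=\cdot)$. With the Efron--Stein inequality we obtain
\begin{equation}\label{eq:es}
\Var F\le Kn^2\,\E\Var(F\mid\bm X)\le Kn^2\sum_{i,j}\E\{(F-F^{ij})^2;\bm X\text{ regular}\}+\epsilon_n,
\end{equation}
where $F^{ij}$ is obtained by redrawing $\Xi_{ij}$.

By \eqref{eq:compare}, on the regular event the joint density of $\bm W$ and the redrawn entry is at most $Kn\tilde\nu(\bm w)$. The entry moves by at most $2/n$ and passes $k\le\log n$ others. After sorting, it suffices to integrate against $Kn\nu$, times Lebesgue measure for the new position, and to sum over the rank $r$ of the entry and over $k$.

Consider a move to the right; the other case is symmetric. Let the entry go from $b_0$ to $b_{k+1}$, passing $b_1<\dots<b_k$. Let $\bm z^l\in D$ be the configuration that uses all of $b_0,\dots,b_{k+1}$ except $b_l$. The move takes $\bm z^{k+1}$ to $\bm z^0$, and $\bm z^l$ and $\bm z^{l+1}$ differ only at rank $r+l$. Therefore
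\[
\{f(\bm z^{k+1})-f(\bm z^0)\}^2\le2(k+1)\sum_{l=0}^k\{(Q_{r+l}f)^2(\bm z^l)+(Q_{r+l}f)^2(\bm z^{l+1})\}.
\]
In each term, use \eqref{eq:compare} to evaluate $\nu$ at the displayed configuration. The omitted point then ranges over an interval of length at most $4/n$, which cancels the factor $n$. So the sum in \eqref{eq:es} is at most $K\sum_{k\le\log n}(k+1)^2\cD(f)$.

Finally, \eqref{eq:compare} shows that the density of $\bm W$ is at least $\tilde\nu/K$ at regular points. Thus $\Var_{\nu_{\bm C}}f\le\|f-\E F\|^2\le K\Var F+\epsilon_n$.
\end{proof}

\subsection{Representation of the Score}

The derivative in $s_j$ of the log-density of $\bm Y$ is
\[
\cS_j=\sum_i\{Z_{ij}(\bm\Psi\bm Z_i)_j-1\}.
\]
It has mean zero under $\nu_{\bm C}$, because the probability of $D$ does not depend on $s$, and $\|\cS_j\|\le Kn$. For the entry of rank $r$ in column $j$, define the residual $e_r$ and the shift $m_r$ by
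\begin{equation}\label{eq:e}
e_r=Q_rU_r=U_r-\tfrac12(U_{r-1}+U_{r+1})+m_r.
\end{equation}
Both $|e_r|$ and $|m_r|$ are at most $\Delta_r$.

\begin{lemma}\label{lem:score}
$\big|\ip{2N^2\sum_rc_re_r-\cS_j}{f}\big|\le Kn^{3/2-1/25}\cD(f)^{1/2}+\epsilon_n$.
\end{lemma}

\begin{proof}
Let $\xi_r=(\bm\Psi\bm Z_i)_j-Z_{ij}$, where row $i$ has rank $r$ in column $j$. Then
\[
\cS_j=\sum_r(z_r^2-1)+\sum_rz_r\xi_r.
\]
Under $\PP_{\bm C}$ the $\xi_r$ are independent $\N(0,\psi_{jj}-1)$ variables, independent of column $j$. Hence, if the $x_r$ are functions of that column,
\begin{equation}\label{eq:cancel}
\sum_rx_r\xi_r\prec\Big(\sum_rx_r^2\Big)^{1/2}.
\end{equation}

\emph{The linear part.} We have $c_r=c(r/N)$, where $c(\Phi(z))=z\varphi(z)$. The first three derivatives of $c$ at $\Phi(z)$ are $1-z^2$, $-2z/\varphi(z)$ and $-2(1+z^2)/\varphi(z)^2$. Summation by parts gives
\[
2N^2\sum_rc_r(e_r-m_r)=-N^2\sum_r(c_{r+1}-2c_r+c_{r-1})(U_r-r/N).
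\]
For $r\in I$, Taylor's formula with \eqref{eq:spacings} and \eqref{eq:bulk} shows that the $r$th term on the right and $z_r^2-a_r^2$ both equal $2a_r(U_r-r/N)/\varphi_r+O_\prec(1/\rho_r)$. For $r\notin I$ both are $O_\prec(1)$. Thus
\begin{equation}\label{eq:linear}
2N^2\sum_rc_r(e_r-m_r)=\sum_r(z_r^2-a_r^2)+O_\prec(n^{1/5}).
\end{equation}

\emph{The shifts.} At $u=\Phi(z)$, the conditional log-density of $U_r$ has derivative
\begin{equation}\label{eq:force}
-\{\xi_r+(\psi_{jj}-1)(z-z_r)\}/\varphi(z).
\end{equation}
For $r\in I$, this is $O_\prec(n/\rho_r)$ on $(U_{r-1},U_{r+1})$, and its derivative in $u$ is $O_\prec(n^2/\rho_r^2)$. Expanding the density about the uniform one gives
\begin{equation}\label{eq:m}
m_r=\frac{\xi_r\Delta_r^2}{12\varphi(z_r)}+O_\prec\Big(\frac1{n\rho_r^2}\Big),\qquad r\in I.
\end{equation}
Put $\zeta_r=(N\Delta_r)^2/6$. Then $2N^2c_rm_r=\xi_r\zeta_rc_r/\varphi(z_r)+O_\prec(1/\rho_r)$ for $r\in I$, and $2N^2c_rm_r\prec\rho_r$ otherwise. On $I$, both $c_r/\varphi(z_r)$ and $z_r$ equal $a_r+O_\prec(\rho_r^{-1/2})$. By \eqref{eq:cancel} and \eqref{eq:linear}, for a nonrandom number $k_n$,
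\begin{equation}\label{eq:rest}
2N^2\sum_rc_re_r-\cS_j=k_n+\sum_{r\in I}a_r\xi_r(\zeta_r-1)+O_\prec(n^{2/5}).
\end{equation}

\emph{Local averaging.} For $r\in I$, let $\bar P_r$ be the conditional expectation given all entries except those of ranks $r-\ell+1,\dots,r+\ell-1$ in column $j$, and let $\bar Q_rf=f-\bar P_rf$. In the $U$ coordinates, the conditional density of these entries is a product of $2\ell-1$ factors on a simplex. By \eqref{eq:force}, each factor has relative variation $O_\prec(\ell/\rho_r)$. So the density is uniform up to a factor $1+O_\prec(\ell^2/\rho_r)$, and $\ell^2/\rho_r\le n^{-1/30}$.

Under the uniform law, $\Delta_r/(U_{r+\ell}-U_{r-\ell})$ is $\mathrm{Beta}(2,2\ell-2)$, and $\zeta_r$ has mean
\[
\bar\zeta_r=\frac{N^2(U_{r+\ell}-U_{r-\ell})^2}{2\ell(2\ell+1)}=1+O_\prec(\ell^{-1/2}).
\]
Also $\xi_r$ varies by $O_\prec(\ell/\rho_r)$ on the simplex. Hence $\bar P_r(\xi_r\zeta_r)=\xi_r\bar\zeta_r+O_\prec(\ell^2/\rho_r)$. By \eqref{eq:cancel}, the right side of \eqref{eq:rest} equals
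\begin{equation}\label{eq:final}
k_n+\sum_{r\in I}a_r\bar Q_r(\xi_r\zeta_r)+O_\prec(n^{11/24}).
\end{equation}

The left side of \eqref{eq:rest} has mean zero, so we may center $f$. By Lemma~\ref{lem:poincare}, the last term of \eqref{eq:final} contributes at most $n^{3/2-1/24+o(1)}\cD(f)^{1/2}+\epsilon_n$ to the inner product.

For $k$ ordered uniform points in an interval, the variance of a function is at most $\{1-\cos(\pi/(k+1))\}^{-1}$ times the sum of its expected single-site conditional variances \citep{cll2020}. Changing the density by a factor between $1/2$ and $2$ multiplies this constant by at most four. So $\|\bar Q_rf\|^2\le K\ell^2\sum_{|l-r|<\ell}\|Q_lf\|^2+\epsilon_n$. The middle term of \eqref{eq:final} therefore contributes at most
\[
\sum_{r\in I}|a_r|\,\|\xi_r\zeta_r\|\,\|\bar Q_rf\|\le n^{1/2+o(1)}\ell^{3/2}\cD(f)^{1/2}+\epsilon_n.\qedhere
\]
\end{proof}

\subsection{Effect of One Sweep}

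Number the entries in scan order. Put $f^0=f$, $f^k=P_kf^{k-1}$, $d_k=f^{k-1}-f^k$ and $Sf=f^{np}$. Let $\cE=\sum_k\|d_k\|^2=\|f\|^2-\|Sf\|^2$.

\begin{lemma}\label{lem:sweep}
We have $\cD(Sf)\le(p+1)^2\cE$. For $h\in C_c^\infty(\mathbb R^p)$ and $H=h(g)$, uniformly in $s$,
\[
\ip H{f-Sf}=\frac1{\Gamma N^2}\sum_j\partial_jh(s)\ip{\cS_j}{Sf}+O\big(n^{-3/2-1/25}\cE^{1/2}+\epsilon_n\big).
\]
\end{lemma}

\begin{proof}
Call two entries neighbors if they share a row or have adjacent ranks in a column. Each entry has at most $p+1$ neighbors. Other pairs are conditionally independent given the rest, so their projections commute. Now $Q_kf^k=0$, and a later update $l$ can increase $\|Q_kf^{l-1}\|$ only if $l$ is a neighbor of $k$, and then by at most $\|d_l\|$. Squaring and summing proves the first claim.

Since $d_k=Q_kd_k$, we have $\ip H{f-Sf}=\sum_k\ip{Q_kH}{d_k}$. Consider column $j$, indexed by rank. For $r\in I$, by \eqref{eq:bulk} and \eqref{eq:g},
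\[
\frac{\partial H}{\partial U_r}=\frac{c_r}\Gamma\,\partial_jh(g)\,\frac{\varphi_r}{\varphi(z_r)}\,e^{s_j-g_j}=\frac{c_r}\Gamma\,\partial_jh(s)+O_\prec(n^{-3/2}).
\]
So the update of rank $r$ changes $H-\partial_jh(s)c_rU_r/\Gamma$ by $O_\prec(n^{-5/2})$. By \eqref{eq:spacings} and \eqref{eq:g}, this also holds for $r\notin I$. The contribution of column $j$ is therefore
\begin{equation}\label{eq:column}
\frac{\partial_jh(s)}\Gamma\sum_rc_r\ip{e_r}{d_r}+O(n^{-2+o(1)}\cE^{1/2}).
\end{equation}

Just after the update of rank $r$, the current function is orthogonal to $e_r$. Hence $\ip{e_r}{Sf}=-\sum_l\ip{Q_le_r}{d_l}$, the sum being over later entries. Only neighbors contribute. By \eqref{eq:e}, $Q_{r+1}e_r=-e_{r+1}/2+Q_{r+1}m_r$, while $Q_le_r=Q_lm_r$ for $l$ in the same row. As $r$ varies, each $d_l$ occurs at most once.

By \eqref{eq:m} on $I$ and $|m_r|\le\Delta_r$ elsewhere, $\sum_rc_r^2\|m_r\|^2\le n^{-3+o(1)}$. Also $c_{r+1}-c_r\prec1/n$. It follows that
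\[
\sum_rc_r\ip{e_r}{d_r}=2\sum_rc_r\ip{e_r}{Sf}+O(n^{-3/2+o(1)}\cE^{1/2}).
\]
Insert this in \eqref{eq:column}, and apply Lemma~\ref{lem:score} and the first claim to $Sf$.
\end{proof}

\subsection{Passage to the Limit}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Let $(\hat{\bm C},\hat s)$ be the correlation matrix and log-scales of $\bm Y'\bm Y/n$, and let
\[
\cY_L=\{|\hat{\bm C}-\bm C_0|\le L/\sqrt n,\ |\hat s|_\infty\le L\}.
\]
By (B) and Scheff\'e's lemma, the prior law of $s$ given $\bm C$ tends to $\gamma_0$ in total variation as $\bm C\to\bm C_0$. Hence so does the posterior law of $s$.

Apply Lemma~\ref{lem:transfer} to the indicator of $\cY_L^c$. Split the integral into the parts where $|\bm C-\bm C_0|>L/(2\sqrt n)$, where $|s|_\infty>L/2$, and where neither holds. Relative to $\Pi(B_n)$, these are small for large $L$, by the Gaussian factor, by the convergence to $\gamma_0$ and by Chebyshev's inequality, respectively. So, after discarding rank arrays of arbitrarily small $\PP_0$-probability, we may fix a sequence of arrays along which the three lemmas hold and
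\begin{equation}\label{eq:tight}
\lim_{L\to\infty}\limsup_n\Pi_n(\cY_L^c)=0.
\end{equation}
Fix also a sequence of $M$-warm starts. It suffices to prove convergence along a further subsequence of any subsequence.

Norms of functions of the state now refer to $L^2(\Pi_n)$. Every step of the sampler is an orthogonal projection, so $f_{t+1}=\Pi_n(Sf_t\mid\bm Y)$ and $0\le f_t\le M$. Put $\cE_t=\|f_t\|^2-\|f_{t+1}\|^2$. Then $\sum_t\cE_t\le M^2$, and $\cE_t$ bounds both $\|f_t\|^2-\|Sf_t\|^2$ and $\|Sf_t-f_{t+1}\|^2$.

\emph{The limiting equation.} Integrate Lemma~\ref{lem:sweep} over $\bm\Omega$ with $\bm C\in\cC$. Replacing $Sf_t$ by $f_{t+1}$ on its right side costs $O(n^{-2}\cE_t^{1/2})$. Since $f_{t+1}$ depends only on $\bm Y$, integration by parts in $s_j$ gives
\[
\Pi_n\{1_\cC\,\partial_jh\;\cS_jf_{t+1}\}=-\Pi_n\{1_\cC\,(\partial_j^2h+\partial_j\log\gamma\;\partial_jh)f_{t+1}\}.
\]
As $H$ also depends only on $\bm Y$, \eqref{eq:alpha} yields, uniformly in $t$,
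\[
\Pi_n\{H(f_{t+1}-f_t)\}=\frac\alpha{n^3}\Pi_n\{\cL h(s)f_{t+1}\}+o(n^{-3})+o(n^{-3/2})\cE_t^{1/2}.
\]
By the Cauchy--Schwarz inequality, the errors sum to $o(1)$ over $O(n^3)$ sweeps. Using \eqref{eq:g}, we get, uniformly for $t=O(n^3)$,
\[
\int h\,(w_t-w_0)\gamma_0=\frac\alpha{n^3}\sum_{t'=1}^t\int(\cL h)\,w_{t'}\gamma_0+o(1).
\]
By the Arzel\`a--Ascoli theorem, along a subsequence $w_{\lfloor\tau n^3\rfloor}$ converges weakly in $L^2(\gamma_0)$, locally uniformly in $\tau$, to a weak solution $u_\tau$ of $\partial_\tau u=\alpha\cL u$. Since $C_c^\infty$ is a core for $\cL$, we have $u_\tau=e^{\alpha\tau\cL}u_0$.

\emph{Convergence in norm.} Fix $0<\tau'<\tau$. There is $t$ with $\tau'n^3\le t<\lfloor\tau n^3\rfloor$ and $\cE_t\le Kn^{-3}$. We may assume $t/n^3\to\tau''$. We show that $f=f_{t+1}$ is close to a function of $s$.

Let $\bar f(\bm C,s)=\Pi_n(f\mid\bm\Omega)$. Lemmas~\ref{lem:poincare} and~\ref{lem:sweep}, together with $\|f-Sf_t\|^2\le\cE_t$, give $\|f-\bar f\|\to0$. Since $f$ depends only on $\bm Y$, we have $\partial_j\bar f=\Pi_n(\cS_jf\mid\bm\Omega)$. For fixed $\bm\Omega$ with $\bm C\in\cC$, the last bound in \eqref{eq:spacings} gives
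\[
\Big|2N^2\sum_rc_r\ip{e_r}{Sf_t}\Big|=\Big|2N^2\sum_rc_r\ip{e_r}{Q_rSf_t}\Big|\le Kn^{3/2}\cD(Sf_t)^{1/2}.
\]
With Lemma~\ref{lem:score}, it follows that $\Pi_n(1_\cC|\nabla_s\bar f|^2)\le Kn^3\cE_t+o(1)=O(1)$.

Cut $T=[-L-1,L+1]^p$ into cubes of side $\eta$, and let $\hat f(\bm C,s)$ be the average of $\bar f(\bm C,\cdot)$ over the cube containing $s$. On $T$ the density of $s$ given $\bm C\in\cC$ is bounded above and below. The Poincar\'e inequality in each cube gives
\begin{equation}\label{eq:cubes}
\Pi_n\{(f-\hat f)^2;s\in T\}\le K_L\eta^2+o(1).
\end{equation}

For $\bm Y\in\cY_L$, the Gaussian likelihood of $(\bm C,s)$, divided by its maximum, is at most $\exp\{-n\min(1,|\bm C-\hat{\bm C}|^2+|s-\hat s|^2)/K_L\}$. It is at least $1/K_L$ on $B_n\times\{|s-\hat s|_\infty\le n^{-1/2}\}$. By (B), the law of $(\bm C,s)$ given $\bm Y$ dominates $1/K_L$ times the uniform law on that set. At least a fraction $2^{-p}$ of the set has $s$ in the same cube as $\hat s$.

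Let $v(s)$ be the Lebesgue average of $\hat f(\cdot,s)$ over $B_n$ for $s\in T$, and zero otherwise. By Jensen's inequality,
\[
\{f(\bm Y)-v(\hat s)\}^2\le K_L\,\Pi_n\{(f-\hat f)^2;s\in T\mid\bm Y\},\qquad\bm Y\in\cY_L.
\]
Moreover $v(\hat s)=v(s)$ with posterior probability tending to one, because $\hat s-s\prec n^{-1/2}$ and $\gamma_0$ is a density. Given $\epsilon>0$, choose $L$ by \eqref{eq:tight} and then $\eta$ by \eqref{eq:cubes}, so that $\limsup\|f-v(s)\|\le\epsilon$.

Bounded step functions on a fixed grid form a compact set, so along a subsequence we may take $v$ to be independent of $n$. Then
\[
\|f\|^2\le\int u_{\tau''}v\,\gamma_0+M\epsilon+o(1)\le\|u_{\tau''}\|_{L^2(\gamma_0)}(\|f\|+\epsilon)+M\epsilon+o(1).
\]
Since $\epsilon$ is arbitrary and norms decrease in time, $\limsup\|f_{\lfloor\tau n^3\rfloor}\|\le\|u_{\tau'}\|_{L^2(\gamma_0)}$. Let $\tau'\uparrow\tau$. Together with the weak convergence, this gives $\|f_{\lfloor\tau n^3\rfloor}-u_\tau(s)\|\to0$.

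The semigroup has a transition density and $0\le w_0\le M$. So weak convergence of $w_0$ implies $e^{\alpha\tau\cL}w_0\to u_\tau$ in $L^1(\gamma_0)$. This proves the limit.

\emph{The mixing time.} For the same reason, $\{e^{\cL}w:0\le w\le M\}$ is compact in $L^1(\gamma_0)$. Hence $e^{\tau\cL}w\to\int w\gamma_0$ uniformly over $0\le w\le M$ as $\tau\to\infty$, which gives the upper bound. For the lower bound, condition $\Pi_n$ on $s$ lying in a set of $\gamma_0$-measure $1/2$. This start is $3$-warm for large $n$, and its limiting distance from $\Pi_n$ at time $\tau n^3$ tends to $1/2$ as $\tau\downarrow0$.
\end{proof}

In the limit, each log-scale gains variance $2\alpha/n^3\approx65/n^3$ per sweep. The largest simulations of \citet{mg2018} use $n=500$ and $15{,}000$ sweeps. For these values the asymptotic formula corresponds to a standard deviation of about $0.09$ over the whole run. Our results concern warm starts, and we have not analyzed the deterministic start at the normal scores.

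The lower bound does not apply to samplers that rescale whole columns. One may add a step that redraws $s$ from its prior law given $\bm C$ and the remaining parameters, keeping $\bm Z$ fixed. This is an instance of marginal augmentation \citep{mv1999,lw1999}. For the G-Wishart prior, the proof of Theorem~\ref{thm:gw} shows that it requires only $p$ chi-square draws.

\end{document}
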